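# The optimal last-iterate rate of the stochastic alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, how fast the last iterate of stochastic ADMM (SADMM) converges on strongly convex problems under the best choice of stepsizes and penalties. Averaged iterates converge at rate $O(1/k)$, and Azadi & Sra (2014) proposed proving an $O(\log k/k)$ rate for the last iterate. We show that the true rate is $\tilde\Theta(1/\sqrt k)$: (i) every predetermined schedule has worst-case objective error $\Omega(1/(\sqrt k\log^3k))$, even if it is non-monotone and depends on the horizon, provided its penalties fall by at most a polynomial factor; and (ii) the standard schedule attains $O(\log k/\sqrt k)$. Like the averaged rates, these rates are uniform in the constraint matrices. The same method shows that no such penalty schedule improves the $1/\sqrt k$ last-iterate rate of classical deterministic ADMM by more than a logarithm.

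## 1. Introduction

Our subject is the linearly constrained problem

$$\min\ f(x)+h(y)\quad\text{s.t.}\quad Ax+By=b,\quad x\in\mathcal X,\ y\in\mathcal Y. \tag{1}$$

Here $f$ and $h$ are continuous convex functions on compact convex sets $\mathcal X$ and $\mathcal Y$, and $f$ is accessed through stochastic subgradients.

In learning problems $f$ is an expected loss and $h$ is a structured regularizer. SADMM (Ouyang et al., 2013; Suzuki, 2013) treats the two separately, so that the $y$-step is often a soft-thresholding. The iterate $y_k$ then has the sparsity that $h$ was chosen to produce. The standard guarantees, however, concern averages of the iterates, which lose this sparsity.

The stochastic subgradient method does not need averaging. On strongly convex problems its last iterate has error $O(\log k/k)$ (Shamir & Zhang, 2013), and a horizon-dependent schedule removes the logarithm (Jain et al., 2019). Azadi & Sra (2014) obtained the optimal averaged rate for SADMM. They listed the transfer of the Shamir–Zhang bound as their first extension, and expected standard techniques to suffice. Since SADMM has a penalty sequence to tune as well as a stepsize sequence, one might at least expect some schedule to work.

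We show that tuning cannot close the gap.

**Contributions.** We prove the following.

- A lower bound for all schedules (Thm. 3). The last iterate has objective error $\tilde\Omega(k^{-1/2})$ on strongly convex problems and $\tilde\Omega(k^{-1/4})$ on convex problems. Both are square roots of the averaged rates. For the method of Azadi & Sra, the hard instance is noise-free and satisfies all their assumptions (Cor. 4).
- A matching upper bound in the strongly convex case (Thm. 7). It requires neither smoothness nor bounded dual iterates.
- A lower bound of $\tilde\Omega(k^{-1/2})$ for classical ADMM with exact subproblem solves and varying penalties (Thm. 9).

Here $\tilde\Omega$ hides powers of the logarithmic quantity $L$ defined in (3). The hard instances depend on the schedule and on $k$. Section 5 lists what the results do not cover.

## 2. Background

A *schedule* is a deterministic sequence of positive pairs $(\eta_t,\beta_t)_{0\le t<k}$, which may depend on $k$. Given a stochastic subgradient $g_t$ at $x_t$, SADMM forms

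$$L^t(x,y,\lambda):=\langle g_t,x\rangle+h(y)-\langle\lambda,Ax+By-b\rangle+\tfrac{\beta_t}2\|Ax+By-b\|^2+\tfrac1{2\eta_t}\|x-x_t\|^2 .$$

> **for** $t=0,\dots,k-1$ **do**
> $\quad x_{t+1}\leftarrow\operatorname{argmin}_{x\in\mathcal X}L^t(x,y_t,\lambda_t)$
> $\quad y_{t+1}\leftarrow\operatorname{argmin}_{y\in\mathcal Y}L^t(x_{t+1},y,\lambda_t)$
> $\quad\lambda_{t+1}\leftarrow\lambda_t-\beta_t(Ax_{t+1}+By_{t+1}-b)$
>
> **Algorithm 1:** SADMM with a general schedule

Classical ADMM uses $f(x)$ in place of $\langle g_t,x\rangle$ and omits the last term of $L^t$. The customary error measure, applied to the last iterate, is

$$\mathrm{err}_k:=\mathbb E\big[f(x_k)+h(y_k)-f(x^*)-h(y^*)+\rho\|Ax_k+By_k-b\|\big]. \tag{2}$$

For averaged iterates, Ouyang et al. (2013) bound this measure by $O(1/\sqrt k)$, and by $O(\log k/k)$ under strong convexity. Azadi & Sra (2014) improve the latter to $O(1/k)$ when the dual iterates are bounded. None of these bounds involves $\|A\|$.

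Last iterates are well understood when there is no coupling constraint. Harvey et al. (2019) show that the Shamir–Zhang logarithm is necessary for the standard stepsizes. Vaidyan et al. (2026) and Condat & Richtárik (2026) treat proximal variants.

For classical ADMM with a *fixed* penalty, Davis & Yin (2016) prove a last-iterate rate of $o(1/\sqrt k)$. They show that its exponent is tight by using a direct sum of planar rotations, and our instances build on that idea. Chen et al. (2026) give related lower bounds for KKT residuals. Faster "non-ergodic" rates are known for modified methods with momentum or internal averaging (Li & Lin, 2019; Deng et al., 2026). We know of no earlier lower bound that covers arbitrary schedules.

Our upper bound is closest to work on stochastic fixed-point iterations (Bravo & Cominetti, 2024; Cortild et al., 2026), where Tamizholi et al. (2026) recently obtained optimal last-iterate residual bounds. Those results concern a fixed nonexpansive map. A subgradient step on a nonsmooth $f$ is not nonexpansive, and the metric of SADMM changes with $t$, so we give a direct argument.

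## 3. The last iterate of SADMM

Let $\mathcal F_t=\sigma(g_0,\dots,g_{t-1})$. We assume the following.

1. There is a saddle point $(x^*,y^*,\lambda^*)$ with $\|x_0-x^*\|\le R$, $\|B(y_0-y^*)\|\le D$ and $\|\lambda_0\|,\|\lambda^*\|\le\rho$.
2. The function $f$ is $\mu$-strongly convex, where $\mu\ge0$.
3. For every $t$, $\mathbb E[g_t\mid\mathcal F_t]\in\partial f(x_t)$ and $\mathbb E[\|g_t-\mu(x_t-x^*)\|^2\mid\mathcal F_t]\le G^2$.

If the oracle has second moment at most $G^2$ throughout $\mathcal X$, then $\mu\operatorname{diam}\mathcal X\le2G$, so Assumption 3 holds with $3G$. The noise and the choice of subgradient may depend on $t$.

The letters $c,C$ denote positive absolute constants. A schedule is *monotone* if $\eta_t$ is nonincreasing and $\beta_t$ is nondecreasing. For any schedule, put

$$L:=3+\log\Big(2k\max_{i\le t<k}\beta_i/\beta_t\Big). \tag{3}$$

Thus $L=O(\log k)$ unless the penalty *falls* by a superpolynomial factor. The stepsizes and the growth of the penalty are unrestricted.

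### 3.1. A lower bound for every schedule

Along a singular direction of $A$ with singular value $\theta$, the method behaves like the oscillator

$$\xi_t=\xi_{t-1}+a_t\theta\lambda_t,\qquad\lambda_t=\lambda_{t-1}-m_t\theta\xi_t\qquad(1\le t\le n), \tag{4}$$

where $a_t$ is a stepsize and $m_t$ is a penalty. One step multiplies area in the $(\xi,\lambda)$-plane by $(1+a_tm_t\theta^2)^{-1}$. For small $\theta$, a schedule can therefore shrink the residual $\theta\xi$ only by enlarging the multiplier $\lambda$.

We turn the product of these two quantities into objective error. The device is a soft-threshold that the multiplier first crosses at the last step. Our key lemma supplies such a threshold for arbitrary coefficients.

**Lemma 1.** *Let $a_t,m_t,\Theta>0$ satisfy $\Theta^2\sum_{t=1}^na_tm_t\le\frac12$. Put $S_r=\sum_{t\le r}a_t$ and $M_r=\sum_{t\le r}m_t$. Let $\ell\ge3+\log(M_n/m_n)$ and $\kappa=\Theta/\ell$. There is a number $\omega>0$ with*

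$$\kappa\omega\ge\big(S_r+1/(\kappa^2M_r)\big)^{-1}\qquad(1\le r\le n) \tag{5}$$

*and with the following property.*

*Let $\lambda_t(\theta)$ solve (4) from $(\xi_0,\lambda_0)=(1,0)$. If $\kappa^2M_nS_n\ge\frac12$, the start $(0,\omega)$ may be used instead. Then there are finitely many $\theta_i\in[-\Theta,\Theta]$, weights with $\sum_i|w_i|=1$, and $\alpha>0$ such that $\varphi_t:=\sum_iw_i\lambda_t(\theta_i)$ satisfies*

$$|\varphi_t|\le\alpha\quad(0\le t<n),\qquad\alpha(\varphi_n-\alpha)\ge c\,m_n\kappa\omega .$$

The proof continues (4) to imaginary $\theta$, where the solutions are positive and increasing. It then returns to real $\theta$ by the two-constants theorem. All proofs are in the supplement.

We next give each step $j$ its own block of oscillators, which $g_j$ excites.

**Lemma 2.** *Let $W$ be a final segment of $\{0,\dots,k-1\}$ with $\mu\sum_{t\in W}\eta_t\le\frac12$, and let $J\subseteq W$. For each $j\in J$ choose $r_j\in\{j,\dots,k-1\}$, $\sigma_j\ge0$ and $\Theta_j>0$ such that*

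$$\Theta_j^2\sum_{t=j}^{k-1}\hat\eta_{j,t}\beta_t\le\tfrac12,\qquad\hat\eta_{j,t}:=(\eta_t^{-1}+\sigma_j^2\beta_t)^{-1}.$$

*There is an instance satisfying Assumptions 1–3, started at its saddle point $0$ and with optimal value $0$, on which every run has*

$$f(x_k)+h(y_k)\ge cG^2\sum_{j\in J}\frac{\hat\eta_{j,j}^2}{\sum_{t=j}^{r_j}\eta_t+L^2\big/\big(\Theta_j^2\sum_{t=j}^{r_j}\beta_t\big)}. \tag{6}$$

*In this instance $h$ is a weighted $\ell_1$ seminorm, $B^TB=I$, and $\|A\|^2\le\max_j(\sigma_j^2+\Theta_j^2)$. If the schedule is monotone, $f$ can be taken $G$-Lipschitz on $\mathcal X$, with every $g_t$ an exact subgradient.*

Choosing the free parameters gives our main theorem.

**Theorem 3.** *For every $k\ge1$ and every schedule, there is an instance satisfying Assumptions 1–3, with $y_0=y^*$ and $\lambda_0=\lambda^*=0$, on which every run has*

$$f(x_k)+h(y_k)-f(x^*)-h(y^*)\ge\begin{cases}\dfrac{c\,G^2}{\mu L^3\sqrt k}&\text{if }\mu>0\text{ and }R\ge G/\mu,\\[3mm]\dfrac{c\,GR}{L^{3/2}k^{1/4}}&\text{if }\mu=0.\end{cases}$$

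*If the schedule is monotone, $f$ is $G$-Lipschitz on $\mathcal X$ and the subgradients are exact.*

For general schedules the norm of $A$ may grow with $k$. For the usual schedules it does not.

**Corollary 4.** *Let $\eta_t=2/(\mu(t+2))$ and $\beta_t=\beta(t+1)^a$ with $a\ge0$. For all large $k$ there is an instance with exact subgradients of norm at most $G$, with $\|A\|^2\le\mu/\beta$, and with objective error at least*

$$\frac{c_a\,G^2}{\mu\sqrt k\,\log k},$$

*where $c_a>0$ depends only on $a$. If $a=0$, then in addition $\|\lambda_t\|^2\le C\beta G^2/\mu$ for all $t\le k$, and $\sup_{y\in\mathcal Y}\|B(y-y^*)\|^2\le CG^2/(\mu\beta)$.*

The case $a=0$ is Algorithm 2 of Azadi & Sra (2014). Their assumptions hold with constants independent of $k$, so the proposed $O(\log k/k)$ bound is false.

### 3.2. A matching upper bound

Now let $\mu>0$, $\eta_t=2/(\mu(t+2))$ and $\beta_t=\beta$. We use the Douglas–Rachford variable $v_t:=\lambda_t+\beta By_t$ (Eckstein & Bertsekas, 1992) and write

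$$z_t:=(x_t,v_t),\qquad z^*:=(x^*,\lambda^*+\beta By^*),\qquad\|(x,v)\|_u^2:=\tfrac{\mu u}2\|x\|^2+\tfrac1\beta\|v\|^2,$$

$$\Delta_t:=z_t-z_{t+1},\qquad d_t:=\mathbb E\|\Delta_t\|_{t+2}^2,\qquad U_t:=\mathbb E\|z_t-z^*\|_{t+2}^2,$$

$$\mathcal E_k:=\mu R^2+\beta D^2+\rho^2/\beta+G^2\log(k+2)/\mu .$$

The two parts of the Lagrangian gap are

$$\Gamma_f(x):=f(x)-f(x^*)-\langle\lambda^*,A(x-x^*)\rangle\ge\tfrac\mu2\|x-x^*\|^2,$$

$$\Gamma_h(y):=h(y)-h(y^*)-\langle\lambda^*,B(y-y^*)\rangle\ge0.$$

The first lemma is an energy estimate of a standard kind. It reduces the problem to bounding a single increment.

**Lemma 5.** *We have $\max_{t\le k+1}U_t+\sum_{t\le k}d_t\le C\mathcal E_k$. For $1\le t\le k$,*

$$\mathbb E[\Gamma_f(x_{t+1})+\Gamma_h(y_t)]\le C\sqrt{\mathcal E_kd_t},\qquad\beta\,\mathbb E\|Ax_{t+1}+By_{t+1}-b\|^2\le d_t .$$

The increments need not decrease. Even so, the last one obeys the same bound as their average.

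**Lemma 6.** *For $k\ge1$, $d_k\le C\mathcal E_k/k$.*

The proof tracks the variance of the trajectory over a growing random window. This window plays the role that suffix averages play for Shamir & Zhang (2013).

**Theorem 7.** *Under Assumptions 1–3, for $k\ge2$,*

$$\mathrm{err}_k\le\frac C{\sqrt k}\Big(\mu R^2+\beta D^2+\frac{\rho^2}\beta+\frac{G^2\log(k+2)}\mu\Big).$$

Theorems 3 and 7 together give the optimal rate.

**Corollary 8.** *Fix $G,\mu,D,\rho>0$, $R\ge G/\mu$ and $q\ge0$. Take the infimum below over schedules with $\max_{i\le t}\beta_i/\beta_t\le k^q$, and the supremum over instances satisfying Assumptions 1–3. Then*

$$\Omega\Big(\frac1{\sqrt k\log^3k}\Big)\le\inf\,\sup\ \mathrm{err}_k\le O\Big(\frac{\log k}{\sqrt k}\Big).$$

## 4. Classical ADMM

Lemma 1 also applies when there is no noise and both subproblems are solved exactly. An initial primal error produces a loss proportional to $\kappa\omega$. An initial dual error produces a loss proportional to $\kappa/\omega$. A schedule can change $\omega$, but it cannot make both losses small.

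**Theorem 9.** *Let $D,\rho>0$, and let $\beta_0,\dots,\beta_{k-1}$ be penalties with $L^2\le k$. There is an instance of (1) with*

$$f=0,\quad I\preceq A^TA\preceq\tfrac32I,\quad B^TB=I,\quad\lambda^*=0,\quad\|B(y_0-y^*)\|\le D,\quad\|\lambda_0\|\le\rho,$$

*on which classical ADMM has objective error at least $cD\rho/(L\sqrt k)$ at step $k$.*

A constant penalty attains $O(1/\sqrt k)$ (Davis & Yin, 2016). It is therefore optimal up to the factor $L$.

## 5. Conclusions and future work

On strongly convex problems, the best last-iterate rate that SADMM can guarantee uniformly in $A$ is $\tilde\Theta(1/\sqrt k)$. Tuning the stepsizes can replace averaging for stochastic subgradient descent, but the same is not true for SADMM.

The following questions are not settled here.

- For $\mu=0$ we have the lower bound $\tilde\Omega(k^{-1/4})$ but no matching upper bound.
- Theorem 3 chooses $A$ after the schedule. Horizon-dependent penalties tuned to a known bound on $\|A\|$ may do better. Corollary 4 and Theorem 9 hold for bounded $\|A\|$.
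- The lower bounds do not cover penalties adapted to the iterates, or separately scheduled dual stepsizes.
- They also do not cover the subclass with $B=-I$ and globally Lipschitz $h$, in which the multipliers stay bounded under every schedule.
- The powers of the logarithms in Corollary 8 do not match.

---

# Supplement

## A. Lower bounds

We use the two-constants theorem (Ransford, 1995) for the half-disc $\mathbb H=\{\operatorname{Re}s\ge0,\ |s|\le\Theta\}$. Suppose $\Psi$ is holomorphic near $\mathbb H$, with $|\Psi|\le Y$ on the diameter and $|\Psi|\le Z$ on the arc. Then for $0<\kappa<\Theta$,

$$|\Psi(\kappa)|\le Y^{1-\varpi}Z^{\varpi},\qquad\varpi=\tfrac4\pi\arctan(\kappa/\Theta). \tag{7}$$

Step 2 below is a damped version of the positivity of transfer matrices in the theory of canonical systems (de Branges, 1968). The factor $1+s^2/\Theta^2$ in Step 3 is the device used by Newman (1980).

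### Proof of Lemma 1

Write $M=M_n$. For $s\in\mathbb H$ consider

$$x_t=x_{t-1}+a_ts\,p_t,\qquad p_t=p_{t-1}+m_ts\,x_t. \tag{8}$$

The step matrix is

$$\frac1{1-a_tm_ts^2}\begin{pmatrix}1&a_ts\\m_ts&1\end{pmatrix}.$$

It is invertible and holomorphic near $\mathbb H$, and its entries are positive at $s=\kappa$. For $s=i\theta$, the substitution $(x,p)=(\xi,-i\lambda)$ turns (8) into (4).

Let $(x_t(s),p_t(s))$ solve (8) from the chosen start, $(1,0)$ or $(0,\omega)$, with $\omega$ defined in Step 1. Then $p_t(i\theta)$ equals $\lambda_t(\theta)$ times a constant of modulus one that does not depend on $t$.

**Step 1: the number $\omega$.** At $s=\kappa$, run (8) backwards from $(1,0)$ at time $n$. In this solution $\bar x_t$ is positive and nonincreasing, and $\bar p_t$ is nonpositive and nondecreasing. Normalize it so that $\bar x_0=1$, and set $\omega=-\bar p_0$ and $\chi=\bar x_n$. Then

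$$\omega=\kappa\sum_tm_t\bar x_t,\qquad\kappa M\chi\le\omega\le\kappa M,\qquad\bar x_t\ge1-\kappa\omega S_t .$$

Hence $\omega\ge\kappa M_r(1-\kappa\omega S_r)$, which is (5).

Let $(x_t^+,p_t^+)$ solve (8) from $(1,\omega)$. This is the sum of the solutions from $(1,0)$ and $(0,\omega)$. Put

$$E(s):=x_n^+(s)\,p_n^+(s),\qquad X:=x_n(\kappa),\qquad P:=p_n(\kappa).$$

At $s=\kappa$, the terminal values from the starts $(1,0)$ and $(0,\omega)$ differ by $(\chi,0)$. So $P=p_n^+(\kappa)/2$ for either start.

For the start $(1,0)$ we get $X\ge x_n^+(\kappa)/2$. For the start $(0,\omega)$ we have $x_n^+(\kappa)=2X+\chi$ and $X\ge\kappa\omega S_n\ge\kappa^2MS_n\chi\ge\chi/2$. In both cases $X\ge x_n^+(\kappa)/4$.

Since $x_t^+(\kappa)\ge1$ is nondecreasing, $p_n^+(\kappa)\le\omega+\kappa Mx_n^+(\kappa)\le2\kappa Mx_n^+(\kappa)$. Therefore

$$E(\kappa)\le8XP,\qquad E(\kappa)\le32\kappa MX^2. \tag{9}$$

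**Step 2: a flux inequality.** For any solution of (8), let $\Phi_t$ be the real part of $x_t$ times the complex conjugate of $p_t$. Expanding $\Phi_{t-1}$ gives

$$(1+a_tm_t|s|^2)\,\Phi_t=\Phi_{t-1}+\operatorname{Re}s\,\big(m_t|x_t|^2+a_t|p_t|^2\big).$$

On $\mathbb H$ we have $\prod_t(1+a_tm_t|s|^2)\le2$. So whenever $\Phi_0\ge0$,

$$2|x_np_n|\ge\Phi_0+\operatorname{Re}s\sum_t\big(m_t|x_t|^2+a_t|p_t|^2\big). \tag{10}$$

In particular, $|E|\ge\omega/2$ on $\mathbb H$.

Fix $s$ with $\operatorname{Re}s>0$. Let $\pi(x_0,p_0)$ be either terminal coordinate, viewed as a linear function of the start. By (10), $\pi(0,1)\ne0$, and $\pi(1,\zeta)\ne0$ whenever $\operatorname{Re}\zeta\ge0$. Hence $\pi(1,0)/\pi(0,1)$ has positive real part, and

$$|\pi(1,\omega)|\ge\max\{|\pi(1,0)|,|\pi(0,\omega)|\}.$$

For the chosen start it follows that $|x_n(s)p_n(s)|\le|E(s)|$. By (10) and Cauchy–Schwarz,

$$|p_t(s)|\le\omega+\Theta\sum_im_i|x_i(s)|\le\omega+\Theta\sqrt{2M|E(s)|/\operatorname{Re}s}.$$

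Also $\omega^2\le2\kappa M|E(s)|\le2\Theta^2M|E(s)|/\operatorname{Re}s$. We conclude that

$$|p_t(s)|^2\le8\Theta^2M|E(s)|/\operatorname{Re}s\qquad(0\le t\le n). \tag{11}$$

**Step 3: return to real frequencies.** Put $\delta=p_n(\kappa)-p_{n-1}(\kappa)=\kappa m_nX$, so that $\delta\le P$. Let $\Lambda$ be any convex combination of the linear forms

$$\varphi\mapsto\varphi_n/P,\qquad\varphi\mapsto(\varphi_n\pm\varphi_t)/\delta\quad(0\le t<n). \tag{12}$$

Let $F(s)=\Lambda(p_0(s),\dots,p_n(s))$. The sequence $p_t(\kappa)$ is nonnegative and nondecreasing, so $F(\kappa)\ge1$. Moreover $|F(s)|\le2\max_t|p_t(s)|/\delta$. Define

$$\Psi(s):=\Big(1+\frac{s^2}{\Theta^2}\Big)\frac{F(s)^2E(\kappa)}{E(s)},$$

so that $\Psi(\kappa)\ge1$.

On the diameter of $\mathbb H$,

$$|\Psi|\le Y:=\frac{2E(\kappa)}\omega\max_{|\theta|\le\Theta}|F(i\theta)|^2.$$

On the arc we have $|1+s^2/\Theta^2|=2\operatorname{Re}s/\Theta$. There (11) and (9) give

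$$|\Psi|\le\frac{64\,\Theta ME(\kappa)}{(\kappa m_nX)^2}\le2^{11}\ell\,(M/m_n)^2\le2^{11}\ell e^{2\ell-6}\le e^{3\ell}.$$

In (7) we have $\varpi\le4/(\pi\ell)<\frac12$. So $Y^{1-\varpi}\ge e^{-4}$, and hence $Y\ge e^{-8}$. Thus every $\Lambda$ satisfies

$$\max_{|\theta|\le\Theta}|\Lambda(\lambda_0(\theta),\dots,\lambda_n(\theta))|\ge\gamma,\qquad\gamma^2:=\frac{e^{-8}\omega}{2E(\kappa)}.$$

**Step 4: duality.** Let $K$ be the convex hull of the vectors $\pm(\lambda_t(\theta))_{t=0}^n$ with $|\theta|\le\Theta$. It is compact. By the minimax theorem, some $\varphi\in K$ makes every form in (12) at least $\gamma$. This $\varphi$ has the required representation, and

$$\varphi_n\ge\gamma P,\qquad\varphi_n-|\varphi_t|\ge\gamma\delta\quad(t<n).$$

Take $\alpha=\varphi_n-\gamma\delta/2$. Then $\alpha\ge|\varphi_t|$ for $t<n$, and $\alpha\ge\gamma P/2$. By (9),

$$\alpha(\varphi_n-\alpha)\ge\gamma^2\kappa m_nXP/4\ge e^{-8}m_n\kappa\omega/64.\qquad\square$$

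### Proof of Lemma 2

**One block.** Fix $j\in J$ and write $\hat\eta_t=\hat\eta_{j,t}$. For $j\le t<k$ let $\pi_t=\prod_{i=j+1}^t(1-\mu\hat\eta_i)$, which lies in $[\frac12,1]$. Apply Lemma 1 with the start $(1,0)$ and with

$$n=k-j,\quad\Theta=\Theta_j,\quad\ell=L,\quad a_{t-j+1}=\hat\eta_t/\pi_t,\quad m_{t-j+1}=\beta_t\pi_t .$$

Let $T=\operatorname{diag}(\theta_i)$. Define unit vectors $e$ and $u$ by $e_i=\sqrt{|w_i|}$ and $u_i=\operatorname{sign}(w_i)\sqrt{|w_i|}$. Put $\delta_j=G\hat\eta_j/4$.

The block has vector variables $x,y'$ and a scalar variable $y''$. Its objective and constraints are

$$\tfrac\mu2\|x\|^2+\delta_j\alpha|y''|,\qquad\sigma_jx-y'=0,\qquad Tx+uy''=0. \tag{13}$$

All variables and multipliers start at $0$, which is a saddle point. In this block the oracle returns $\mu x_t$, except that at time $j$ it adds $\varepsilon_jGe/4$, where $\varepsilon_j$ is an independent random sign.

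Let $\lambda$ be the multiplier of the second constraint. Suppose that $y_t'=\sigma_jx_t$, that $y_t''=0$, and that the first multiplier is $0$. With $\tilde\lambda=\lambda_t-\beta_tTx_{t+1}$, the $x$-step reads

$$x_{t+1}=x_t-\hat\eta_tg_t+\hat\eta_tT\tilde\lambda .$$

The $y$-step gives $y_{t+1}'=\sigma_jx_{t+1}$, so the first multiplier stays $0$. It also gives

$$|y''_{t+1}|=\big(|\langle u,\tilde\lambda\rangle|-\delta_j\alpha\big)_+/\beta_t .$$

As long as this vanishes, $\lambda_{t+1}=\tilde\lambda$.

Hence the $i$th coordinates of $(x_{t+1}/\pi_t,\tilde\lambda)$ follow (4) with $\theta=\theta_i$, from the start $(-\varepsilon_j\delta_je_i,0)$. It follows that $|\langle u,\tilde\lambda\rangle|=\delta_j|\varphi_{t-j+1}|$. By Lemma 1 and induction, $y''$ vanishes until the last step. At that step it contributes

$$\delta_j^2\alpha(\varphi_n-\alpha)/\beta_{k-1}\ge c\,\delta_j^2\kappa\omega$$

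to the objective. By (5), this is at least a constant times the $j$th term of (6).

**The instance.** Take the direct sum of the blocks. At most one block is excited at each step, so Assumption 3 holds. There are finitely many runs, and both subproblems are strongly convex. We may therefore take $\mathcal X$ and $\mathcal Y$ to be any balls about $0$ that contain all the iterates.

**Monotone schedules.** We remove the noise with a maximum of linear functions, as in Harvey et al. (2019). Add to block $j$ a scalar $q^j$ that appears in no constraint. Write $x^j,e^j$ for the vectors of that block, and let

$$f=\tfrac\mu2\|\cdot\|^2+\max\Big\{0,\ \max_{j\in J}\psi_j\Big\},\qquad\psi_j=\tfrac G2q^j+\tfrac G4\langle e^j,x^j\rangle .$$

At time $j\in J$ the oracle uses the piece $\psi_j$. At all other times it uses the zero piece. This reproduces the run with every $\varepsilon_j=1$. It remains to check that these pieces are active.

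Up to time $j$, block $j$ is zero, so $\psi_j=0$. Afterwards $-G\eta_j/2\le q^j\le-G\eta_j/4$.

One step of the linear dynamics does not increase $\|x^j\|^2+(\hat\eta_t/\beta_t)\|\lambda^j\|^2$. For a monotone schedule, the weight $\hat\eta_t/\beta_t$ is nonincreasing. Hence

$$\|x^j_{t+1}\|^2+(\hat\eta_t/\beta_t)\|\tilde\lambda^j\|^2\le(G\eta_j/4)^2\qquad(t\ge j). \tag{14}$$

After time $j$ we therefore have $\psi_j\le-G^2\eta_j/8+G^2\eta_j/16<0$. So the chosen pieces are active.

Finally, let $S=\sum_{t\in W}\eta_t$. The iterates lie in the ball $\mathcal X$ of radius $3GS/4$. On this ball, $f$ has Lipschitz constant at most $3G/8+\sqrt5G/4<G$. $\square$

### Proof of Theorem 3

**Claim.** Let $W$ be a final segment with $S=\sum_{t\in W}\eta_t>0$ and $\mu S\le\frac12$. Then some instance started at its saddle point has objective error at least $cG^2S/(L^3\sqrt k)$.

Steps with $\eta_t\le S/(2k)$ contribute at most $S/2$ to $S$. The other steps fall into at most $2L$ dyadic classes. So there are $\eta>0$ and $N$ steps in $W$ with

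$$\eta<\eta_j\le2\eta,\qquad N\eta\ge S/(8L).$$

Let $r=\lceil L\sqrt k\rceil$.

*Case $N\ge r$.* In time order, form $\lfloor N/r\rfloor$ groups of $r$ of these steps. Let $J$ be their union, so that $|J|\ge N/2$. Apply Lemma 2 with $r_j$ equal to the last element of the group of $j$, and with

$$\sigma_j^2=1/(\eta_j\beta_j),\qquad\Theta_j^2=\sigma_j^2/(2k).$$

This is permitted because $\hat\eta_{j,t}\beta_t\le\sigma_j^{-2}$. We have $\hat\eta_{j,j}=\eta_j/2$, and the denominators in (6) are

$$Q_j=\sum_{t=j}^{r_j}\eta_t+2kL^2\eta_j\,\frac{\beta_j}{\sum_{t=j}^{r_j}\beta_t}.$$

For any positive numbers $b_1,\dots,b_r$,

$$\sum_{i=1}^r\frac{b_i}{b_i+\dots+b_r}\le1+\log\frac{b_1+\dots+b_r}{b_r}.$$

For the penalties in one group, the right side is at most $L$. The groups span disjoint time intervals, so

$$\sum_{j\in J}Q_j\le rS+4kL^3N\eta/r .$$

By Cauchy–Schwarz, $\sum_j1/Q_j\ge|J|^2/\sum_jQ_j$. The error is therefore at least

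$$\frac{cG^2(N\eta)^2}{rS+4kL^3N\eta/r}\ge c'G^2\min\Big\{\frac S{L^2r},\frac{rS}{kL^4}\Big\}\ge\frac{c''G^2S}{L^3\sqrt k}.$$

*Case $N<r$.* Here $\sum_{t\in W}\eta_t^2\ge S^2/(64L^2r)$. Take $A=0$, $B=1$, $b=0$ and $h=0$, so that SADMM is the projected subgradient method. On the ball of radius $GS$ in $\mathbb R^W$, let

$$f(x)=\frac{\|x\|^2}{4S}+\frac G2\max\{0,\max_jx^j\}.$$

This function is $G$-Lipschitz and $\mu$-strongly convex. Start at $0$, use the zero piece before $W$, and use the $j$th piece at time $j\in W$.

Coordinate $j$ moves to $-G\eta_j/2$ and afterwards shrinks by a factor of at most $2$. So $f(x_k)\ge G^2\sum_{t\in W}\eta_t^2/(64S)$. This proves the claim.

The remaining instances are scalar, and also have $A=0$, $B=1$, $b=0$ and $h=0$.

**The case $\mu>0$.** Let $W$ be the longest final segment, possibly empty, with $\mu S\le\frac12$. At least one of the following holds.

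- We have $S\ge1/(4\mu)$. Then the claim gives the result.
- The segment $W$ contains every step. Take $f=\mu x^2/2$ on $[-G/\mu,G/\mu]$ and $x_0=G/\mu$. Then $x_k\ge x_0/2$, so the error is at least $G^2/(8\mu)$.
- The step just before $W$ has size greater than $1/(4\mu)$. Take $f=\mu x^2/2+\frac G2\max\{x,0\}$ on $[-G/(2\mu),G/(2\mu)]$ and $x_0=0$. Return the subgradient $0$ before that step and $G/2$ at it. Then $x_k\le-G/(16\mu)$, so the error is at least $G^2/(512\mu)$.

**The case $\mu=0$.** Let $W$ contain every step. Take $f=\min\{G,R/(2S)\}\,|x|$ on $[-R,R]$, with $x_0=R$. Then $x_k\ge R/2$. Using this instance or the claim, the error is at least

$$c\max\Big\{\min\{GR,R^2/S\},\ \frac{G^2S}{L^3\sqrt k}\Big\}\ge\frac{c\,GR}{L^{3/2}k^{1/4}}.\qquad\square$$

### Proof of Corollary 4

Let $W=\{t:7k/8\le t<k\}$, so that $\mu S\le2/7$, and let $r=\lceil L\sqrt k\rceil$. Apply Lemma 2 with

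$$J=\{j\in W:j+r\le k\},\qquad r_j=j+r-1,\qquad\sigma_j=0,\qquad\Theta_j^2=\mu/\beta_{k-1}.$$

On $W$ we have $\eta_t\asymp1/(\mu k)$ and $\beta_t\ge(7/8)^a\beta_{k-1}$. So each denominator in (6) is $O_a(L/(\mu\sqrt k))$. For large $k$ we have $|J|\ge k/16$, which gives the error bound.

Now let $a=0$. Summing (14) over $j$ gives $\|\tilde\lambda\|^2\le C\beta G^2/\mu$ at every step. We also have $y'=0$, $\|\lambda_{t+1}\|\le\|\tilde\lambda\|$ and $\|y''_{t+1}\|\le\|\tilde\lambda\|/\beta$. We may therefore take $\mathcal Y$ to be a ball of radius $CG/\sqrt{\mu\beta}$. $\square$

### Proof of Theorem 9

Apply Lemma 1 with $n=k$, $a_{t+1}=1/\beta_t$, $m_{t+1}=\beta_t$, $\Theta^2=1/(2k)$ and $\ell=L$. By Cauchy–Schwarz,

$$\kappa^2M_nS_n\ge\kappa^2k^2=k/(2L^2)\ge\tfrac12 .$$

So both starts are available.

For either start, build one block as in (13), with $\mu=0$ and $\sigma_j=1$, and with a scale $\delta$ in place of $\delta_j$. Initialize $(y_0',\lambda_0)=\delta(e,0)$ or $\delta(0,\omega e)$, according to the start. Set $y_0''$ and the first multiplier to $0$, and take $\mathcal X,\mathcal Y$ to be large balls.

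The exact $x$-step is $x_{t+1}=y_t'+T\tilde\lambda/\beta_t$, and again $y_{t+1}'=x_{t+1}$. The induction in Lemma 2 therefore gives $h(y_k)\ge c\,\delta^2\kappa\omega$.

Choose $\delta=D$ for the first start and $\delta=\rho/\omega$ for the second. One of the two instances has error at least

$$c\,\kappa\max\{D^2\omega,\rho^2/\omega\}\ge c\,\kappa D\rho=\frac{c\,D\rho}{L\sqrt{2k}}.\qquad\square$$

## B. Upper bound

Write

$$f_0=f-\tfrac\mu2\|\cdot-x^*\|^2,\qquad\zeta_t=g_t-\mu(x_t-x^*),\qquad\Delta x_t=x_t-x_{t+1},$$

$$\tilde\lambda_t=\lambda_t-\beta(Ax_{t+1}+By_t-b).$$

The function $f_0$ is convex, and $\mathbb E[\zeta_t\mid\mathcal F_t]$ is a subgradient of $f_0$ at $x_t$ with norm at most $G$. The optimality conditions of the two subproblems are

$$\langle\Delta x_t/\eta_t-g_t+A^T\tilde\lambda_t,\ x_{t+1}-x\rangle\ge0\qquad(x\in\mathcal X), \tag{15}$$

$$\langle\lambda_t,B(y_t-y)\rangle\ge h(y_t)-h(y)\qquad(y\in\mathcal Y,\ t\ge1). \tag{16}$$

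We have $v_{t+1}=\tilde\lambda_t+\beta By_t$ and $v_t-v_{t+1}=\beta(Ax_{t+1}+By_t-b)$. Hence

$$\tfrac1\beta\langle v_t-v_{t+1},v_{t+1}-v^*\rangle=\langle A(x_{t+1}-x^*),\tilde\lambda_t-\lambda^*\rangle+\langle B(y_t-y^*),\lambda_t-\lambda^*\rangle, \tag{17}$$

where $v^*=\lambda^*+\beta By^*$. This identity uses only affine relations between the variables. It therefore remains true when each variable is centered at a conditional mean instead of at the saddle point.

### Proof of Lemma 5

Strong convexity gives

$$\mathbb E\langle g_t,x_t-x^*\rangle\ge\mathbb E\big[f(x_t)-f(x^*)+\tfrac\mu2\|x_t-x^*\|^2\big].$$

Since $f_0(x_{t+1})-f_0(x_t)\le G\|\Delta x_t\|$, we also have

$$\langle g_t,x_{t+1}-x_t\rangle\ge f(x_{t+1})-f(x_t)-\tfrac\mu2\|\Delta x_t\|^2-(G+\|\zeta_t\|)\|\Delta x_t\| .$$

Combine these with (15)–(17) at the saddle point. For $t\ge1$ we obtain

$$\begin{aligned}&\mathbb E\big[\Gamma_f(x_{t+1})+\Gamma_h(y_t)+\tfrac\mu2\|x_t-x^*\|^2\big]\\&\qquad\le\mathbb E\langle\Delta_t,z_{t+1}-z^*\rangle_{t+2}+\tfrac\mu2\mathbb E\|\Delta x_t\|^2+2G\sqrt{\eta_td_t}.\end{aligned} \tag{18}$$

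For $t=0$, the same holds with $-2\rho D$ in place of $\Gamma_h(y_0)$.

Now use the following three facts:

$$2\,\mathbb E\langle\Delta_t,z_{t+1}-z^*\rangle_{t+2}=U_t-U_{t+1}-d_t+\tfrac\mu2\mathbb E\|x_{t+1}-x^*\|^2,$$

$$\tfrac12\|x_{t+1}-x^*\|^2+\|x_t-x^*\|^2\ge\tfrac13\|\Delta x_t\|^2,\qquad\mu\,\mathbb E\|\Delta x_t\|^2\le d_t .$$

Together with the lower bounds on $\Gamma_f$ and $\Gamma_h$, they turn (18) into

$$U_{t+1}\le U_t-\tfrac13d_t+4G\sqrt{\eta_td_t}\le U_t-\tfrac16d_t+24\eta_tG^2,$$

with an extra term $4\rho D$ when $t=0$. Summing proves the first assertion. The bound on $\Gamma_f+\Gamma_h$ then follows from (18) and Cauchy–Schwarz.

Finally, (16) gives $\langle\lambda_t-\lambda_{t+1},B(y_t-y_{t+1})\rangle\ge0$ for $t\ge1$. Hence

$$\|v_t-v_{t+1}\|\ge\|\lambda_t-\lambda_{t+1}\|=\beta\|Ax_{t+1}+By_{t+1}-b\|.\qquad\square$$

### Proof of Lemma 6

By Lemma 5 we may assume $k\ge4$. The squared norms $\|\cdot\|_u^2$ with $k/2\le u\le k+3$ then agree up to a factor of $4$.

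**Step 1: a covariance inequality.** Fix $i\ge1$, and let $\tau\in\{i,\dots,k\}$ be a random index independent of the run. Write

$$\operatorname{Cov}(P,Q)=\mathbb E\langle P-\mathbb E[P\mid\mathcal F_i],Q\rangle,\qquad\operatorname{Var}(P)=\operatorname{Cov}(P,P).$$

These expectations also average over $\tau$. A subscript $u$ indicates the inner product $\langle\cdot,\cdot\rangle_u$.

Use the conditional means of $y_\tau$ and $x_\tau$ as test points in (16) and in the subgradient inequality for $f_0$. Jensen's inequality gives

$$\operatorname{Cov}(By_\tau,\lambda_\tau)\ge0,\qquad\operatorname{Cov}(x_\tau,\zeta_\tau)\ge0.$$

Next use the conditional mean of $x_{\tau+1}$ in (15), and add the centered form of (17). This yields

$$\begin{aligned}&\operatorname{Cov}(x_{\tau+1},\Delta x_\tau/\eta_\tau)+\tfrac1\beta\operatorname{Cov}(v_{\tau+1},v_\tau-v_{\tau+1})\ \ge\ \operatorname{Cov}(x_{\tau+1},g_\tau)\\&\qquad\ge\mu\operatorname{Var}(x_{\tau+1})+\mu\operatorname{Cov}(x_{\tau+1},\Delta x_\tau)-\operatorname{Cov}(\Delta x_\tau,\zeta_\tau).\end{aligned}$$

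Since $1/\eta_\tau=\mu(\tau+2)/2$, for every $u>0$ we get

$$\operatorname{Cov}_u(z_{\tau+1},\Delta_\tau)\ge\mu\operatorname{Var}(x_{\tau+1})-\tfrac\mu2\operatorname{Cov}\big(x_{\tau+1},(\tau-u)\Delta x_\tau\big)-\operatorname{Cov}(\Delta x_\tau,\zeta_\tau).$$

Two applications of Young's inequality give

$$\operatorname{Cov}_u(z_{\tau+1},\Delta_\tau)+\tfrac14\operatorname{Var}_u(\Delta_\tau)\ge-\frac{2G^2}{\mu u}-\frac\mu{16}\mathbb E\big[(\tau-u)^2\|\Delta x_\tau\|^2\big]. \tag{19}$$

Taking $\tau=u=t$ shows that $\operatorname{Var}_t(z_{t+1})\le\operatorname{Var}_t(z_t)+4G^2/(\mu t)$. We also have $\operatorname{Var}_{t+1}\le\frac{t+1}t\operatorname{Var}_t$, and $z_i$ is $\mathcal F_i$-measurable. Therefore

$$\operatorname{Var}_t(z_t)\le C(t-i)G^2/(\mu k)\qquad(k/2\le i\le t\le k+1). \tag{20}$$

**Step 2: a growing random window.** Let $b_1,b_2,\dots$ be fair bits, independent of each other and of the run. Put $\tau_n=k-b_1-\dots-b_n$ and $N=\lfloor k/2\rfloor$.

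At stage $n\in\{0,\dots,N-1\}$, take $i=k-n$, $u=k-n/2$ and $\tau=\tau_n$. Define

$$V_{n+1}=\operatorname{Var}_u(z_{\tau_{n+1}+1}),\qquad e_n=\mathbb E\|\Delta_\tau\|_u^2 .$$

Since $z_{\tau_{n+1}+1}=z_{\tau+1}+b_{n+1}\Delta_\tau$, we have

$$V_{n+1}=\operatorname{Var}_u\big(z_{\tau+1}+\tfrac12\Delta_\tau\big)+\tfrac14e_n. \tag{21}$$

In particular, $V_1\ge e_0/4\ge d_k/8$.

For $n\ge1$ we have $\operatorname{Var}_u(z_{\tau+1})\ge(1-1/k)V_n$. Indeed, passing from stage $n-1$ to stage $n$ coarsens the conditioning and lowers $u$ by only $\frac12$.

We now bound $e_n$ from below. The Efron–Stein inequality (Boucheron et al., 2013) bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. For a fixed run, it shows that the variance of $z_{\tau_{n+1}+1}$ over the $n+1$ bits is at most $\frac{n+1}4$ times the average of $\|\Delta_\tau\|_u^2$ over the bits.

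The average of $z_{\tau_{n+1}+1}$ over the bits is a fixed convex combination of $z_i,\dots,z_{k+1}$. Its variance is therefore controlled by (20). By the law of total variance,

$$V_{n+1}\le(n+1)\Big(\frac{e_n}4+\frac{CG^2}{\mu k}\Big). \tag{22}$$

Expand (21), and apply (19), (22) and the bound $\mu\,\mathbb E\|\Delta x_t\|^2\le4d_t/k$ for $t\ge k/2$. For $1\le n<N$ this gives

$$\Big(1-\frac1k\Big)\frac{V_n}n\le\frac{V_{n+1}}{n+1}+\frac{CG^2}{\mu kn}+\frac C{kn}\sum_{j=0}^n\binom nj2^{-n}\Big(j-\frac n2\Big)^2d_{k-j}. \tag{23}$$

**Step 3: summation.** For every $j\ge0$,

$$\sum_{n\ge1}\frac1n\binom nj2^{-n}\Big(j-\frac n2\Big)^2=\frac12 .$$

For $j=0$ this follows from $\sum_nn2^{-n}=2$. For $j\ge1$, use $\frac1n\binom nj=\frac1j\binom{n-1}{j-1}$, together with the fact that the waiting time for $j$ heads has mean $2j$ and variance $2j$.

Iterate (23), using $(1-1/k)^N\ge\frac12$ and $V_N\le C\max_{t\le k+1}U_t$. By Lemma 5,

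$$d_k\le8V_1\le\frac Ck\Big(\max_{t\le k+1}U_t+\frac{G^2\log k}\mu+\sum_{t\le k}d_t\Big)\le\frac{C\mathcal E_k}k.\qquad\square$$

### Proof of Theorem 7

Let $r=Ax_k+By_k-b$. The objective error equals $\Gamma_f(x_k)+\Gamma_h(y_k)+\langle\lambda^*,r\rangle$. Lemma 5 at $t=k-1$ and $t=k$ gives

$$\mathrm{err}_k\le C\sqrt{\mathcal E_kd_{k-1}}+C\sqrt{\mathcal E_kd_k}+2\rho\sqrt{d_{k-1}/\beta}.$$

By Lemma 6 and the inequality $\rho^2/\beta\le\mathcal E_k$, each term is at most $C\mathcal E_k/\sqrt k$. $\square$
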